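\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nA}{\mathtt{A}}
\newcommand{\nT}{\mathtt{T}}
\newcommand{\nC}{\mathtt{C}}
\newcommand{\nG}{\mathtt{G}}
\DeclareMathOperator{\Var}{VAR}

\numberwithin{equation}{section}

\begin{document}

\title[A Covariance Approach to Alignment Fluctuations]{A Covariance Approach to the Amsalu--Hauser--Matzinger Fluctuation Criterion for Optimal Alignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60K35; Secondary 60C05, 60E15}
\keywords{Optimal alignment of random strings, variance lower bounds, random letter change, Cram\'er--Rao inequality.}

\begin{abstract}
Let $L_n(S)$ be the optimal alignment score, under a scoring function $S$, of two independent strings of $n$ i.i.d.\ letters with a common law on a finite alphabet, and let $\lambda(S)=\lim E[L_n(S)]/n$. Fix two letters $a,b$ of positive probability, and let $T$ be the scoring function that records the effect of replacing $a$ by $b$. Amsalu, Hauser and Matzinger proved that $L_n(S)$ has variance of order $n$ whenever $\lambda(S)>\lambda(S-\epsilon T)$ for some $\epsilon>0$. We give a short proof of this theorem. Their pathwise bound on the effect of a letter change is averaged, the average is identified as a covariance, and the Cauchy--Schwarz inequality is applied. No coupling, limit theorem, concentration inequality or rate of convergence is needed. The resulting lower bound is explicit, holds for every $n$, and is attained by some scoring functions. We also give a short proof of their theorem that, under the same condition, a random letter change has a biased effect. Here we obtain an exponentially small error probability and correct a factor of $2$ in the size of the bias.
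\end{abstract}

\maketitle

\section{Introduction}

Fix a finite alphabet $\A$, a gap symbol $g\notin\A$, and put $\A^*=\A\cup\{g\}$. An \emph{alignment} of two strings $x,y\in\A^n$ is a possibly empty list of index pairs
$$\pi=((\mu_1,\nu_1),\dots,(\mu_k,\nu_k))$$
in $\{1,\dots,n\}^2$ that increases strictly in both coordinates. Its \emph{columns} are the pairs $(x_{\mu_j},y_{\nu_j})$, together with a pair $(x_i,g)$ for each unused position of $x$ and a pair $(g,y_i)$ for each unused position of $y$. Each of the $2n$ positions thus belongs to exactly one column. For a \emph{scoring function} $S:\A^*\times\A^*\to\R$, the score $S_\pi(x,y)$ is the sum of $S$ over the columns. We call $\pi$ \emph{optimal} for $S$ if it maximizes this sum.

{\footnotesize For instance, with $x=aab$ and $y=aba$, the alignment $\pi=((1,1),(2,2))$ has the columns
\begin{equation}\label{example}
\begin{array}{c||c|c|c|c}
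x&a&a&b&g\\\hline
y&a&b&g&a
\end{array}
\end{equation}
and the score $S(a,a)+S(a,b)+S(b,g)+S(g,a)$. If $S$ gives $1$ to a pair of equal letters and $0$ to all other columns, the optimal score is the length of a longest common subsequence (LCS).\par}

A high optimal score is taken as evidence that two DNA sequences are related. To judge such evidence, one has to know how much the score varies for unrelated sequences. So let $X=X_1\dots X_n$ and $Y=Y_1\dots Y_n$ consist of $2n$ i.i.d.\ letters, with $p_c=P(X_1=c)$ for $c\in\A$, and set
$$L_n(S)=\max_\pi S_\pi(X,Y),\qquad \lambda_n(S)=\frac{E[L_n(S)]}{n},\qquad \lambda(S)=\lim_{n\to\infty}\lambda_n(S).$$
The limit exists and is finite by Fekete's lemma, as in \cite{CS}: concatenating alignments shows that $E[L_n(S)]$ is superadditive, and $|L_n(S)|\leq 2n\max|S|$.

The fluctuation problem asks when
\begin{equation}\label{order}
\Var[L_n(S)]=\Theta(n).
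\end{equation}
For the LCS, Steele \cite{Steele} proved the upper bound and Waterman \cite{Waterman} suggested that it gives the right order, whereas Chv\'atal and Sankoff \cite{CS} had predicted smaller fluctuations. The difficulty lies in the lower bound. A successful approach to it, developed in \cite{BM,LM} among other papers, has two steps. One first shows that, with high probability, a small random modification of the strings raises the score on average. One then converts this \emph{biased effect} into a variance bound.

Amsalu, Hauser and Matzinger \cite{AHM} found a criterion for the biased effect that can be tested by simulation. Given $a,b\in\A$, define
\begin{equation}\label{defT}
T(c,d)=\one_{\{c=a\}}\bigl(S(b,d)-S(a,d)\bigr)+\one_{\{d=a\}}\bigl(S(c,b)-S(c,a)\bigr),\qquad c,d\in\A^*.
\end{equation}
They assume that $S$ is symmetric, and \eqref{defT} is then their function $T$. We shall not need symmetry. Their criterion is that
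\begin{equation}\label{criterion}
\lambda(S)-\lambda(S-\epsilon T)>0\quad\text{for some }\epsilon>0.
\end{equation}
It implies that turning a randomly chosen $a$ into a $b$ has a biased effect \cite[Theorem 2.1]{AHM}. From this they deduce \eqref{order}, with $p_b>0$ understood \cite[Theorem 2.2]{AHM}.

In \cite{AHM}, the first step uses three concentration estimates and a rate of convergence for $\lambda_n$ of the kind due to Alexander \cite{Alexander}. The second step couples strings with different letter counts and controls the score along the coupling by a martingale estimate. It also uses the local central limit theorem and the Berry--Esseen inequality. Lember, Matzinger and Torres \cite{LMT} give a shorter second step, which conditions on the letter counts and still needs the local limit theorem and a high probability bias. The work closest to ours in method is that of Deslandes and Houdr\'e \cite[Section 4]{DH}. They recover and improve earlier lower bounds for the LCS, including that of \cite{LM}, from the inequality $\Var[f(Z)]\geq\sum_i\Var[E[f(Z)\mid Z_i]]$ for independent letters $Z_i$.

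The present paper passes from \eqref{criterion} to \eqref{order} directly, without establishing the biased effect first. Let $N_c$ be the number of occurrences of $c$ in $X$ and $Y$ together. For $p_b>0$, the whole lower bound is contained in the inequality
\begin{equation}\label{whole}
\frac{E[L_n(S)]-E[L_n(S-\epsilon T)]}{\epsilon}\;\leq\;\operatorname{Cov}\Bigl(L_n(S),\,\frac{p_a}{p_b}N_b-N_a\Bigr).
\end{equation}
Under \eqref{criterion} the left side has order $n$. By Cauchy--Schwarz, the right side is at most a constant times $\sqrt{n\Var[L_n(S)]}$.

Inequality \eqref{whole} has two ingredients, each proved below in a few lines. The first is the pathwise comparison in \cite[(2.6)--(2.9)]{AHM}, which we use without dividing by $N_a$, so that it can be averaged exactly. The second is a form of the Margulis--Russo formula \cite{Russo}, which together with Cauchy--Schwarz amounts to the Cram\'er--Rao inequality. That is a classical way to bound a variance from below (see \cite{Cacoullos,WA}), and the bound it gives here can also be derived from the inequality used in \cite{DH}. Our contribution is the observation that these two ingredients suffice.

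Section \ref{details} states both theorems and proves the variance theorem. Section \ref{biasproof} proves the theorem on the biased effect, whose constant as printed in \cite{AHM} has to be halved. Section \ref{dna} treats the variant for DNA strings, and Section \ref{simulation} comments on simulations. The Appendix proves the standard bounded differences estimates, so no outside result on alignments or concentration is assumed.

\section{Details of the results}\label{details}

Fix $\epsilon>0$ and letters $a\neq b$ with $p_a>0$. This loses nothing: if $a=b$ or $p_a=0$, then almost surely $T_\pi(X,Y)=0$ for every $\pi$, and \eqref{criterion} fails. Put
\begin{equation}\label{defH}
H=\frac{L_n(S)-L_n(S-\epsilon T)}{\epsilon},\qquad
\Delta_n=\frac{E[H]}{n},\qquad
\Delta=\frac{\lambda(S)-\lambda(S-\epsilon T)}{\epsilon}.
\end{equation}
Then $\Delta_n\to\Delta$, and the criterion for this $\epsilon$ reads $\Delta>0$.

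Choose one of the $N_a$ occurrences of $a$ in $X$ and $Y$ uniformly at random and replace it by $b$. If $N_a=0$, change nothing. Let $\tilde L_n(S)$ be the optimal score of the resulting strings.

\begin{theorem}\label{bias}
Suppose that $\lambda(S)-\lambda(S-\epsilon T)>0$. For every $\delta>0$ there is an $\alpha>0$ such that, for all sufficiently large $n$,
\begin{equation}\label{biasbound}
P\left(E[\tilde L_n(S)-L_n(S)\mid X,Y]\geq\frac{\lambda(S)-\lambda(S-\epsilon T)}{2\epsilon p_a}-\delta\right)\geq 1-e^{-\alpha n}.
\end{equation}
\end{theorem}

The error probability in \cite{AHM} is $n^{-\alpha\ln n}$. Theorem \ref{bias} is proved in Section \ref{biasproof} and is not used for the variance.

List the letters of both strings as $Z=(Z_1,\dots,Z_{2n})=(X,Y)$, and let $Z^i$ be $Z$ with its $i$-th entry overwritten by $b$. Write $f(z)=\max_\pi S_\pi(z)$ for $z\in\A^{2n}$, so that $f(Z)=L_n(S)$. We work with the total effect of all possible changes,
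$$D=\sum_{i=1}^{2n}\one_{\{Z_i=a\}}\bigl(f(Z^i)-f(Z)\bigr).$$

\begin{lemma}\label{pathwise}
If $\pi$ is an optimal alignment of $X$ and $Y$ for $S$, then $D\geq T_\pi(Z)\geq H$.
\end{lemma}

\begin{proof}
Since $f(Z^i)\geq S_\pi(Z^i)$ and $f(Z)=S_\pi(Z)$,
$$D\geq\sum_{i=1}^{2n}\one_{\{Z_i=a\}}\bigl(S_\pi(Z^i)-S_\pi(Z)\bigr)=T_\pi(Z).$$
The equality holds because overwriting a position alters only its own column, and by \eqref{defT} the positions of a column $(c,d)$ together contribute $T(c,d)$. Next, the score of $\pi$ is linear in the scoring function, so
\[
\epsilon\,T_\pi(Z)=S_\pi(Z)-(S-\epsilon T)_\pi(Z)\geq L_n(S)-L_n(S-\epsilon T).\qedhere
\]
\end{proof}

{\footnotesize In \eqref{example}, the two $a$'s of the first column contribute $S(b,a)-S(a,a)$ and $S(a,b)-S(a,a)$, whose sum is $T(a,a)$. The second column contributes $S(b,b)-S(a,b)=T(a,b)$, the third $0=T(b,g)$, and the fourth $S(g,b)-S(g,a)=T(g,a)$.\par}

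\begin{lemma}\label{covariance}
Suppose that $p_b>0$, and let $W=\frac{p_a}{p_b}N_b-N_a$. Then $E[D]=\operatorname{Cov}(L_n(S),W)$.
\end{lemma}

\begin{proof}
The vector $Z^i$ is independent of $Z_i$, and it equals $Z$ when $Z_i=b$. Hence
$$E\bigl[\one_{\{Z_i=a\}}f(Z^i)\bigr]=p_a\,E[f(Z^i)]=\frac{p_a}{p_b}\,E\bigl[\one_{\{Z_i=b\}}f(Z)\bigr].$$
Subtracting $E[\one_{\{Z_i=a\}}f(Z)]$ and summing over $i$ gives $E[D]=E[f(Z)W]$. This is the covariance, because $E[W]=0$.
\end{proof}

The two lemmas give \eqref{whole}, and the variance theorem follows.

\begin{theorem}\label{variance}
Let $S$ be a scoring function on a finite alphabet, let $a\neq b$ be letters with $p_a,p_b>0$, let $T$ be given by \eqref{defT}, and let $\epsilon>0$. Then for every $n\geq1$,
\begin{equation}\label{varbound}
\frac{p_b\,\max(\Delta_n,0)^2}{2p_a(p_a+p_b)}\;n\;\leq\;\Var[L_n(S)]\;\leq\;2\,\omega(S)^2\,n,
\end{equation}
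where $\omega(S)=\max S-\min S$. In particular, if $\lambda(S)-\lambda(S-\epsilon T)>0$, then $\Var[L_n(S)]=\Theta(n)$.
\end{theorem}

\begin{proof}
The variable $W$ is a sum of $2n$ independent centered terms, each with second moment $p_a^2/p_b+p_a$. By Lemma \ref{pathwise}, Lemma \ref{covariance} and the Cauchy--Schwarz inequality,
$$n\Delta_n=E[H]\leq E[D]=\operatorname{Cov}(L_n(S),W)\leq\sqrt{\Var[L_n(S)]\cdot\frac{2np_a(p_a+p_b)}{p_b}}.$$
This is the lower bound. Changing one letter moves every $S_\pi(Z)$, and therefore also their maximum, by at most $\omega(S)$. The upper bound is thus the elementary estimate \eqref{bdvar} of the Appendix. The last assertion follows from $\Delta_n\to\Delta>0$.
\end{proof}

\paragraph{\bf The constants and the hypotheses.}
One family of examples shows that the statements above have the right form. Let $S(c,d)=u(c)+u(d)$, where $u(g)=0$ and $h=u(b)-u(a)>0$. Every alignment satisfies $S_\pi(Z)=\sum_iu(Z_i)$ and $T_\pi(Z)=hN_a$. Therefore $\Delta_n=\Delta=2p_ah>0$.

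\begin{enumerate}
\item Every change of an $a$ into a $b$ raises the score by exactly $h=\Delta/(2p_a)$. So the constant in \eqref{biasbound} is best possible. The threshold printed in \cite[Theorem 2.1]{AHM} is $\Delta/p_a-\delta=2h-\delta$, which is never reached if $\delta<h$. The discrepancy is only one of normalization: $N_a$ counts letters in both strings, so its mean is $2np_a$ rather than $np_a$. The factor $2$ does appear in \cite[Section 4]{AHM}.
\item Take $u(a)=-1$, $u(b)=p_a/p_b$ and $u=0$ elsewhere. Then $L_n(S)=W$, and the lower bound in \eqref{varbound} is an equality for every $n$.
\item Take $p_b=0$, $u(b)=1$ and $u=0$ elsewhere. Then \eqref{criterion} holds, while $L_n(S)=0$ almost surely. So the assumption $p_b>0$, which is tacit in \cite{AHM}, cannot be dropped from Theorem \ref{variance}.
\end{enumerate}

\section{Proof of Theorem \ref{bias}}\label{biasproof}

A single concentration estimate suffices. Set
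$$\kappa=\frac{\Delta}{2p_a}-\delta,\qquad F=H-\kappa N_a.$$
Suppose that $F>0$. Lemma \ref{pathwise} then gives $D>\kappa N_a$. This forces $N_a\geq1$, since $D=0$ when $N_a=0$. Consequently
$$E[\tilde L_n(S)-L_n(S)\mid X,Y]=\frac{D}{N_a}>\kappa.$$

It remains to bound $P(F\leq0)$. We have $E[F]/n=\Delta_n-2p_a\kappa\to2p_a\delta$, so $E[F]\geq p_a\delta n$ for all large $n$. Changing one of the $2n$ letters moves $F$ by at most
$$K=\frac{\omega(S)+\omega(S-\epsilon T)}{\epsilon}+|\kappa|,$$
and $K>0$ because the hypothesis excludes a constant $S$. By \eqref{bdtail}, for all large $n$,
$$P(F\leq0)\leq P\bigl(F\leq E[F]-p_a\delta n\bigr)\leq\exp\left(-\frac{p_a^2\delta^2}{4K^2}\,n\right).$$
This proves \eqref{biasbound} with $\alpha=p_a^2\delta^2/(4K^2)$.\qed

\section{The case of the genetic alphabet}\label{dna}

For $\A=\{\nA,\nT,\nC,\nG\}$, a different random change is used in \cite[Section 4]{AHM}, where the proofs are outlined. A uniformly chosen position holding $\nC$ or $\nG$, if there is one, is overwritten by $\nA$ or $\nT$, each with probability $1/2$. Our argument is linear in the change, so it covers this case as well.

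Assume that all four letters have positive probability. Write $T^{ab}$, $D^{ab}$ and $W^{ab}$ for the objects $T$, $D$ and $W$ attached to the pair $(a,b)$. In this section, let
$$T=\frac12\sum T^{ab},\qquad D=\frac12\sum D^{ab},\qquad W=\frac12\sum W^{ab},$$
where the sums run over $a\in\{\nC,\nG\}$ and $b\in\{\nA,\nT\}$. Define $H$, $\Delta_n$ and $\Delta$ by \eqref{defH} with this $T$, and let $\tilde L_n(S)$ refer to the new random change. Finally, put
$$\rho=p_{\nC}+p_{\nG},\qquad v=\rho+\frac{\rho^2}{4}\left(\frac1{p_{\nA}}+\frac1{p_{\nT}}\right).$$

\begin{theorem}\label{dnatheorem}
In this setting, for every scoring function $S$, every $\epsilon>0$ and every $n\geq1$,
$$\Var[L_n(S)]\geq\frac{\max(\Delta_n,0)^2}{2v}\,n.$$
If $\Delta>0$, then $\Var[L_n(S)]=\Theta(n)$, and the conclusion of Theorem \ref{bias} holds with $\rho$ in place of $p_a$.
\end{theorem}

\begin{proof}
Fix one alignment $\pi$ that is optimal for $S$. Summing the inequalities $D^{ab}\geq T^{ab}_\pi(Z)$ of Lemma \ref{pathwise} gives $D\geq T_\pi(Z)$. The proof of $T_\pi(Z)\geq H$ used no property of $T$, so $D\geq H$. Summing the identities of Lemma \ref{covariance} gives $E[D]=\operatorname{Cov}(L_n(S),W)$. Here
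$$W=\frac{\rho}{2p_{\nA}}N_{\nA}+\frac{\rho}{2p_{\nT}}N_{\nT}-N_{\nC}-N_{\nG}$$
is a sum of $2n$ independent centered terms with second moment $v$. Hence $n\Delta_n\leq\sqrt{2nv\Var[L_n(S)]}$. Together with the upper bound in \eqref{varbound}, this proves the claims about the variance.

The count $N=N_{\nC}+N_{\nG}$ has mean $2n\rho$ and moves by at most $1$ when one letter changes. The conditional expected effect of the random change is $D/N$ if $N\geq1$, and $D=0$ if $N=0$. These facts and $D\geq H$ are all that Section \ref{biasproof} uses about the change, so that proof applies with $(N,\rho)$ in place of $(N_a,p_a)$.
\end{proof}

The equalities $p_{\nA}=p_{\nT}$ and $p_{\nC}=p_{\nG}$ assumed in \cite{AHM} are not needed. For the frequencies $p_{\nA}=p_{\nT}=0.4$ and $p_{\nC}=p_{\nG}=0.1$ used there, $v=1/4$ and the bound is $\Var[L_n(S)]\geq2\max(\Delta_n,0)^2\,n$.

\section{Using the bounds with simulations}\label{simulation}

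Since our variance bounds hold for each $n$, one simulated pair of strings gives a confidence bound for the variance at that length. Let $S$ be nonconstant, let $K=(\omega(S)+\omega(S-\epsilon T))/\epsilon$, and let $0<\beta<1$. Applying \eqref{bdtail} to $-H$ shows that
$$\Delta_n\geq\frac{H}{n}-2K\sqrt{\frac{\ln(1/\beta)}{n}}$$
with probability at least $1-\beta$. The right side can be inserted in Theorem \ref{variance} or Theorem \ref{dnatheorem}.

To test the limiting hypothesis $\Delta>0$ from strings of a fixed length, one needs a rate of convergence for $\lambda_n$ as well. That test is carried out in \cite[Section 5]{AHM}, and we do not revisit it. It serves to check the hypothesis in examples and plays no part in the proofs of the theorems.

\section{Appendix: Bounded differences}

The following estimates are classical; see \cite{Steele} for a sharper form of the first and \cite{Azuma,Hoeffding,McDiarmid} for the second. We include the usual martingale proof. Theorem \ref{variance} uses only \eqref{bdvar}, and only for its upper bound.

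\begin{lemma}
Let $Z_1,\dots,Z_m$ be independent random variables with values in a finite set, and let $F=\phi(Z_1,\dots,Z_m)$. Suppose that changing one argument moves the real function $\phi$ by at most $K>0$. Then, for every $t>0$,
\begin{align}
\Var[F]&\leq mK^2,\label{bdvar}\\
P(F\leq E[F]-t)&\leq\exp\left(-\frac{t^2}{2mK^2}\right).\label{bdtail}
\end{align}
\end{lemma}

\begin{proof}
Write $F-E[F]=\sum_{i=1}^m M_i$, where
$$M_i=E[F\mid Z_1,\dots,Z_i]-E[F\mid Z_1,\dots,Z_{i-1}].$$
Let $F_i$ be the value of $\phi$ after $Z_i$ has been replaced by an independent copy. By independence, $M_i=E[F-F_i\mid Z_1,\dots,Z_i]$, so $|M_i|\leq K$. Martingale differences are orthogonal, and \eqref{bdvar} follows.

For $\theta>0$, convexity gives $e^{-\theta M_i}\leq\cosh(\theta K)-(M_i/K)\sinh(\theta K)$. Hence
$$E[e^{-\theta M_i}\mid Z_1,\dots,Z_{i-1}]\leq\cosh(\theta K)\leq e^{\theta^2K^2/2}.$$
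Successive conditioning yields $E[e^{-\theta(F-E[F])}]\leq e^{m\theta^2K^2/2}$. Markov's inequality with $\theta=t/(mK^2)$ gives \eqref{bdtail}.
\end{proof}

\end{document}
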